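\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Las}{Las}
\DeclareMathOperator{\sos}{sos}

\title{Branch-and-Cut versus the Lasserre Hierarchy\\ in Packing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
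Cornu\'ejols and Dubey showed that small branch-and-bound trees can be far
stronger than high levels of the Sherali-Adams hierarchy. We show that, on
0/1 packing problems, they have no comparable advantage over the Lasserre
hierarchy. For every instance and every objective, level $d$ is within a
factor $s^{1/d}$ of every tree that branches on variables and has $s$ leaves.
The same holds for any cover of the feasible points by $s$ faces of the cube,
and for covers the factor is asymptotically exact. For skewed $k$-trees and
$d\ge k$, the factor is at most $(d+1)/(d+1-k)$, whatever the dimension. We
also show that $O(\eps^{-2}k\log 2k)$ further levels simulate $k$ rounds of
split cuts up to a factor $1-\eps$; the dependence on $k$ is optimal up to the
logarithm. Lasserre integrality gaps for packing problems therefore give lower
bounds for branch-and-cut with variable branching and cuts of bounded split
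rank.
\end{abstract}

\section{Introduction}

Integer programming solvers get their bounds from branching and from cutting
planes, whereas much of the theory of relaxations concerns lift-and-project
hierarchies. It is natural to ask how far this theory accounts for what a
solver can prove. In this paper, we answer this question for packing problems,
when the solver branches on variables and uses split cuts of bounded rank.

A \emph{packing problem} has the form $\max\{cx : x\in P\cap\{0,1\}^n\}$, where
$P:=\{x\in[0,1]^n: Ax\le b\}$ and $A,b$ are nonnegative. We call $P$ a
\emph{packing polytope} and write $P_I:=\conv(P\cap\{0,1\}^n)$. Stable set,
clique, set packing and multidimensional knapsack are of this form. The
hierarchies of Balas-Ceria-Cornu\'ejols \cite{BCC}, Lov\'asz-Schrijver
\cite{LS}, Sherali-Adams (SA) \cite{SA} and Lasserre \cite{Lasserre} give
relaxations between $P_I$ and $P$; see \cite{Laurent} for a comparison. A
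branch-and-bound (BB) tree $\T$ gives another one, the convex hull $\T(P)$ of
the LP regions at its leaves.

Cornu\'ejols and Dubey \cite{CD} compared these two kinds of relaxation. They
proved that $k$ rounds of lift-and-project dominate all trees of
\emph{height} $k$. For trees of small \emph{size} they found the opposite
behavior. On knapsack and clique problems, their skewed $k$-trees have
polynomial size and give $P_I$, while SA needs a linear number of levels. The
next example shows this behavior, and also what SA is missing.

\begin{example}\label{ex:multipartite}
Let $G$ be the complete multipartite graph with $q\ge2$ parts of size $t$, and
let $P$ be given by the edge constraints $x_u+x_v\le1$. Branch on the vertices
in any order, and stop as soon as one is fixed to $1$. This tree has $qt+1$
leaves and proves $\sum_v x_v\le t$. Level $d$ of SA contains the point
$\frac1{d+2}\ones$ (see \cite{Laurent}), so its bound is at least $qt/(d+2)$.

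Now expand $(\sum_v x_v)^d$ and linearize. A product that meets two parts has
value $0$ in SA, and any other product has value at most $1$. So SA does bound
the linearization of $(\sum_v x_v)^d$ by $qt^d$. It fails because this number
need not be at least the $d$-th power of the objective value. In the Lasserre
hierarchy that inequality holds, and it gives the bound $q^{1/d}t$.
\end{example}

Our goal is to show that this reasoning applies to every packing polytope and
every tree. Write $\Las^d(P)$ for level $d$ of the Lasserre hierarchy. If $\T$
branches on variables and has $s$ leaves, we prove that
\begin{equation}\label{eq:intro}
\Las^d(P)\subseteq s^{1/d}\,\T(P).
\end{equation}
There is no assumption on the shape of the tree, the number of constraints or
the size of the coefficients. The tree may be chosen after the objective is
known, while the left-hand side is a single convex set. Thus one semidefinite
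program of quasi-polynomial size is within $1+\eps$ of all trees of a given
polynomial size.

Several earlier results show that semidefinite hierarchies do well on packing
problems. Lov\'asz and Schrijver \cite{LS} derived the clique inequalities in
one semidefinite round. Karlin, Mathieu and Nguyen \cite{KMN} showed that the
Lasserre hierarchy, unlike SA, gives an approximation scheme for knapsack; see
also \cite{CFG}. Closest to our work, Mastrolilli \cite{Mastrolilli} showed
that it approximates any fixed Chv\'atal-Gomory closure of a packing polytope,
and Eisenbrand, Fiorini, Rohwedder and Wei \cite{EFRW} recently approximated
the Gomory closure by linear extended formulations. In proof complexity,
size-degree trade-offs turn refutations of size $s$ in several systems into
refutations of degree about $\sqrt{n\log s}$ \cite{PS,AH}. We know of no
earlier bound of the form \eqref{eq:intro}. Our proofs use high moments of a
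linear form, a familiar device in sum-of-squares algorithms \cite{BKS} and in
copositive bounds for stable sets \cite{dKP}.

In Section~\ref{sec:relax}, we define the relaxations and prove the technical
lemmas.

In Section~\ref{sec:size}, we prove \eqref{eq:intro}. The proof uses only that
the leaves are faces of the cube and cover the feasible points. It therefore
also applies to searches with restarts and with propagation of learned
conflicts.

In Section~\ref{sec:skewed}, we remove the dependence on the size for skewed
$k$-trees. Level $k+\lceil k/\eps\rceil$ is within $1+\eps$ of all of them,
for all branching orders at once.

In Section~\ref{sec:split}, we add cutting planes. For $0<\eps<1$, we show that
level
$$O\!\left(\eps^{-1}\log 2s+\eps^{-2}k\log 2k\right)$$
is within $1+\eps$ of every branch-and-cut tree that branches on variables, has
$s$ leaves, and uses any number of global or local split cuts of rank at most
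$k$.

In Section~\ref{sec:lower}, we derive lower bounds for such trees from known
Lasserre integrality gaps. In particular, the $n^{O(\log n)}$ size of skewed
trees for maximum clique on $G(n,1/2)$ is optimal up to the constant in the
exponent. This remains true with $o(\log n)$ Lasserre levels and
$o(\log n/\log\log n)$ rounds of split cuts.

In Section~\ref{sec:sharp}, we show in what sense our bounds are tight, and
that \eqref{eq:intro} has no analogue for covering problems. Branching on
general disjunctions and cuts of unbounded rank are not covered by our results.

\section{Relaxations of Packing Polytopes}\label{sec:relax}

Throughout, $P\subseteq[0,1]^n$ is a packing polytope. For $J\subseteq[n]$, let
$\ones_J$ be its incidence vector and $\bar J:=[n]\setminus J$. For a vector
$y$, let $y(J):=\sum_{i\in J}y_i$, and let $y|_J$ be obtained from $y$ by
setting the coordinates outside $J$ to zero.

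A \emph{packing set} is a nonempty compact convex set $Q\subseteq[0,1]^n$ such
that $0\le y'\le y\in Q$ implies $y'\in Q$. Such a set is described by $x\ge0$
and its valid inequalities with nonnegative coefficients.

\subsection{Relaxations Based on Branching and Cutting}

A face $F$ of $[0,1]^n$ is given by the sets $J^0_F$ and $J^1_F$ of variables
that it fixes to $0$ and to $1$.

\begin{definition}
A \emph{cover} of $P$ is a family $\F$ of faces of $[0,1]^n$ whose union
contains $P\cap\{0,1\}^n$. For a packing set $Q$ with
$P_I\subseteq Q\subseteq P$, we let
$$\F(Q):=\conv\Big(\bigcup_{F\in\F}(Q\cap F)\Big).$$
\end{definition}

As in \cite{CD}, a BB tree $\T$ is a binary tree in which every internal node
applies a disjunction $x_j=0\vee x_j=1$. Each leaf defines a face, and we call
the leaf \emph{nonempty} if this face meets $P$. The nonempty leaves form a
cover $\F$, and $\T(P)=\F(P)$.

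\begin{remark}\label{rem:learning}
Covers describe more than trees. Suppose a search proves $cx\le\beta$ by
pruning some faces on which the relaxation has value at most $\beta$, and by
showing that no feasible 0/1 point lies outside them. However the second step
is done, the pruned faces form a cover. This allows restarts and propagation of
learned conflicts \cite{Achterberg}. A reduced-cost fixing counts as one pruned
face. It does not allow discarding feasible points by symmetry or dominance.
\end{remark}

Next we recall split cuts \cite{CKS}. A \emph{split} is a set
$\Sigma=\{x:\pi_0<\pi x<\pi_0+1\}$ with $(\pi,\pi_0)\in\Z^{n}\times\Z$. A
\emph{split cut} for $Q$ is an inequality valid for $Q\setminus\Sigma$ for some
split $\Sigma$. Chv\'atal-Gomory, Gomory mixed-integer and lift-and-project
cuts \cite{BCC} are split cuts. The \emph{split closure} is
$S(Q):=\bigcap_\Sigma\conv(Q\setminus\Sigma)$, and we let $S^0(Q):=Q$ and
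$S^k(Q):=S(S^{k-1}(Q))$. We need two facts about it; related arguments appear
in \cite{BDDM}.

\begin{lemma}\label{lem:split}
Let $Q$ be a packing set.
\begin{enumerate}
\item $S(Q)$ is described by $x\ge0$ and the split cuts $ax\le\beta$ with
$a\ge0$. In particular, it is a packing set with the same 0/1 points as $Q$.
\item Every such cut satisfies
\begin{equation}\label{eq:round}
ap\le\beta+\max\{a_i:0<p_i<1\}\qquad\text{for all }p\in Q,
\end{equation}
where the maximum of the empty set is $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $ax\le\beta$ be valid for $Q\setminus\Sigma$, and let $U=\{i:a_i\ge0\}$.
Let $\Sigma'$ be the split given by $(\pi|_U,\pi_0)$. If
$x\in Q\setminus\Sigma'$, then $x|_U\in Q\setminus\Sigma$. Hence
$a|_U\,x\le\beta$ is a split cut. It implies $ax\le\beta$ when $x\ge0$, which
proves the first part.

For the second part we may assume $p\in\Sigma$. Let $f=\pi p-\pi_0\in(0,1)$.
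Let $L^+$ and $L^-$ be the fractional coordinates of $p$ with $\pi_i>0$ and
with $\pi_i<0$. If $p(L^+)\ge f$, lower the coordinates in $L^+$ by a total of
$f$, so that $\pi p$ drops to at most $\pi_0$. Otherwise, if $p(L^-)\ge1-f$,
lower those in $L^-$ by a total of $1-f$, so that $\pi p$ rises to at least
$\pi_0+1$. In the remaining case, set the coordinates in $L^+\cup L^-$ to zero,
so that $\pi p$ becomes an integer. Each time we reach $Q\setminus\Sigma$ by
lowering fractional coordinates by a total of less than $1$. This gives
\eqref{eq:round}.
\end{proof}

\subsection{The Lasserre Hierarchy}

All polynomials are reduced modulo $x_i^2=x_i$, and $x_J:=\prod_{i\in J}x_i$.

\begin{definition}
A \emph{pseudo-expectation of level $d$} for $P$ is a linear functional $\pE$
on polynomials such that $\pE[1]=1$ and
$$\pE[q^2g]\ge0$$
for every polynomial $q$ of degree at most $d$ and every affine function $g$
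that is nonnegative on $P$. Its \emph{mean} is $(\pE[x_1],\dots,\pE[x_n])$. The
set of these means is $\Las^d(P)$.
\end{definition}

By Farkas' lemma it suffices to let $g$ range over the constraints of $P$,
including the bounds. So $\Las^d(P)$ is a compact convex set given by one
semidefinite constraint of order at most $(n+1)^d$ for each constraint of $P$.
We have $P_I\subseteq\Las^d(P)\subseteq\Las^0(P)=P$. The version in
\cite{Laurent} also asks that $\pE[q^2]\ge0$ when $q$ has degree $d+1$. All our
theorems hold for that version as well.

\begin{lemma}\label{lem:basic}
Let $\pE$ have level $d$, and let $|J|\le d$.
\begin{enumerate}
\item $0\le\pE[x_{J\cup\{i\}}]\le\pE[x_J]\le1$ for every $i$.
\item If $\pE[x_J]>0$, then $\pE_J[f]:=\pE[x_Jf]/\pE[x_J]$ is a
pseudo-expectation of level $d-|J|$. Its mean $\mu^J$ satisfies
$\mu^J\ge\ones_J$. In particular, $\ones_J\in P$.
\item $\Las^d(P)$ is a packing set.
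\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, take $q=x_J$ with $g=x_i$ and $g=1-x_i$, and use induction
on $|J|$. The second follows from $x_Jq^2g=(x_Jq)^2g$ and from $x_Jx_i=x_J$ for
$i\in J$. For the third, note that if $g$ is nonnegative on $P$, then so is the
function obtained by substituting $x_j=0$ in $g$. Making this substitution
before applying $\pE$ thus gives a pseudo-expectation of level $d$. Its mean is
that of $\pE$ with coordinate $j$ set to zero. Convexity finishes the proof.
\end{proof}

\begin{remark}\label{rem:local}
For every face $F$ that meets $P$,
$$S^k(\Las^r(P))\cap F\subseteq S^k(\Las^r(P\cap F)).$$
So computing a Lasserre relaxation and split cuts locally at a node is no
stronger than computing them at the root; see \cite{CP} for a general study of
this property. For split cuts, use
$\conv(Q\setminus\Sigma)\cap F=\conv((Q\cap F)\setminus\Sigma)$. For the
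Lasserre relaxation, suppose $g\in\{x_i,1-x_i\}$ and $\pE[g]=0$. The
Cauchy-Schwarz inequality for the semidefinite form $(q,q')\mapsto\pE[qq'g]$
gives $\pE[x_Jg]=0$ for $|J|\le r$. These are the diagonal entries of the form,
so it vanishes, and $\pE$ satisfies the constraint $-g\ge0$.
\end{remark}

The next lemma contains standard forms of the inequalities of Lyapunov and
H\"older. It supplies what SA lacks in Example~\ref{ex:multipartite}.

\begin{lemma}\label{lem:norm}
Let $\pE$ have level $d$. For $a\in\R^n_+$ and $1\le m\le d+1$, let
$\|a\|_m:=\pE[(ax)^m]^{1/m}$.
\begin{enumerate}
\item $\|a\|_1\le\|a\|_2\le\dots\le\|a\|_{d+1}$.
\item If $m\ge2$, there is a vector $z\ge0$, supported on the support of $a$,
such that $az=\|a\|_m$ and $gz\le\|g\|_m$ for all $g\in\R^n_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $M_j=\pE[(ax)^j]$ are nonnegative by Lemma~\ref{lem:basic}. The
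forms $\pE[qq']$ and $\pE[qq'\cdot ax]$ are positive semidefinite, so
$M_j^2\le M_{j-1}M_{j+1}$ for $1\le j\le d$. Either $M_1=\dots=M_d=0$, or all
the $M_j$ are positive and $\ln M_j$ is convex in $j$ with $\ln M_0=0$. In both
cases the first part follows.

If $\|a\|_m=0$, take $z=0$. Otherwise scale $a$ so that $\|a\|_m=1$, and let
$z_i=\pE[x_i(ax)^{m-1}]\ge0$. Then $az=1$. The function $\phi(g)=\pE[(gx)^m]$ is
convex on $\R^n_+$, since its second derivative in a direction $u$ is
$m(m-1)\pE[(gx)^{m-2}(ux)^2]\ge0$. Its gradient at $a$ is $mz$, so
$\phi(g)\ge1+m(gz-1)$. Thus $gz=1$ implies $\|g\|_m\ge1$, and by homogeneity
$gz\le\|g\|_m$ for all $g\ge0$. Setting $z$ to zero outside the support of $a$
preserves both properties.
\end{proof}

Finally, we record how to expand and bound powers of a linear form. Given
nonnegative weights $c_i$ on a set $W$, write $Y_W:=\sum_{i\in W}c_ix_i$. Let
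$\sigma_\ell(I)$ be the sum of $c_{i_1}\cdots c_{i_\ell}$ over all sequences
with $\{i_1,\dots,i_\ell\}=I$. Then
$Y_W^\ell=\sum_{I\subseteq W}\sigma_\ell(I)x_I$ and
$0\le\sigma_\ell(I)\le c(I)^\ell$, where $0^0=1$. Also, $\sigma_\ell(I)=0$ if
$|I|>\ell$. If $J$ and $W$ are disjoint, grouping the sequences by the number
$j$ of entries in $W$ gives
\begin{equation}\label{eq:expand}
\sum_{I\subseteq W}\sigma_m(J\cup I)\,x_{J\cup I}
=\sum_{j=0}^{m-|J|}\binom mj\sigma_{m-j}(J)\,x_J\,Y_W^{\,j}.
\end{equation}

\begin{lemma}\label{lem:power}
Let $\pE$ have level $d$, let $|J|+j\le d$, and let $b\ge0$. Suppose that
$\pE_{J\cup I}[Y_W]\le b$ for every $I\subseteq W$ with $|I|<j$ and
$\pE[x_{J\cup I}]>0$. Then $\pE[x_JY_W^{\,j}]\le b^j\,\pE[x_J]$.
\end{lemma}

\begin{proof}
We have $\pE[x_{J\cup I}Y_W]\le b\,\pE[x_{J\cup I}]$ for all $I\subseteq W$ with
$|I|<j$. Indeed, if $\pE[x_{J\cup I}]=0$, both sides vanish by
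Lemma~\ref{lem:basic}. For $i<j$, the power $Y_W^{\,i}$ is a nonnegative
combination of such monomials $x_I$. Hence
$\pE[x_JY_W^{\,i+1}]\le b\,\pE[x_JY_W^{\,i}]$.
\end{proof}

\section{Trees with Bounded Size}\label{sec:size}

In this section, we compare the Lasserre hierarchy with arbitrary covers. The
relaxation used on each face may itself be a level of the hierarchy.

\begin{theorem}\label{thm:size}
Let $P$ be a packing polytope and let $\F$ be a cover of $P$ with at most $s$
faces. For all $d\ge1$ and $r\ge0$,
$$\Las^{r+d}(P)\subseteq s^{1/d}\,\F(\Las^r(P)).$$
In particular, $\Las^d(P)\subseteq s^{1/d}\,\T(P)$ for every BB tree $\T$ with
at most $s$ nonempty leaves.
\end{theorem}

We prove a slightly more general statement, which we will use again for split
cuts.

\begin{lemma}\label{lem:cover}
Let $\F$ be a cover of $P$ with at most $s$ faces, let $Q$ be a packing set
with $P_I\subseteq Q\subseteq P$, and let $0<\gamma\le1$. Let $\pE$ have level
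at least $d\ge1$ and mean $\mu$. Suppose that
\begin{equation}\label{eq:hyp}
\ones_J+\gamma\,\mu^J|_{\bar J}\in Q
\qquad\text{whenever }|J|\le d\text{ and }\pE[x_J]>0.
\end{equation}
Then $\gamma\mu\in s^{1/d}\,\F(Q)$.
\end{lemma}

\begin{proof}
Let $cx\le\beta$ be valid for $\F(Q)$. Since $0\in\F(Q)$, we have $\beta\ge0$.
As $\F(Q)$ is compact and convex, it suffices to show that
$\gamma\,c\mu\le s^{1/d}\beta$.

Let $U=\{i:c_i>0\}$. All terms of
$$\pE[Y_U^d]=\sum_{I\subseteq U,\ |I|\le d}\sigma_d(I)\,\pE[x_I]$$
are nonnegative. If the term of $I$ is positive, then $\ones_I\in P$ by
Lemma~\ref{lem:basic}, so $\ones_I$ lies in a face of $\F$. Let $w(F)$ be the
sum of the terms with $\ones_I\in F$. Then $\pE[Y_U^d]\le\sum_{F\in\F}w(F)$.

We claim that $w(F)\le(\beta/\gamma)^d$. Let $J=J^1_F$ and
$W=U\setminus(J^0_F\cup J^1_F)$. We may assume $w(F)>0$. Then $J\subseteq U$,
$|J|\le d$ and $\pE[x_J]>0$. Consider any $I\subseteq W$ with $|J\cup I|\le d$
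and $\pE[x_{J\cup I}]>0$. The point $\ones_J+\gamma\,\mu^{J\cup I}|_W$ lies in
$F$. It also lies in $Q$, because it is below the point that \eqref{eq:hyp}
gives for $J\cup I$. Therefore
$$\pE_{J\cup I}[Y_W]\le b:=\frac{\beta-c(J)}{\gamma}.$$
The case $I=\emptyset$ shows that $b\ge0$. By Lemma~\ref{lem:power},
$\pE[x_JY_W^{\,j}]\le b^j$ for $j\le d-|J|$. Now \eqref{eq:expand} gives
$$w(F)=\sum_{j=0}^{d-|J|}\binom dj\sigma_{d-j}(J)\,\pE[x_JY_W^{\,j}]
\le\big(c(J)+b\big)^d\le(\beta/\gamma)^d,$$
as claimed.

Finally, Lemma~\ref{lem:norm} gives
$c\mu\le\pE[Y_U]\le\pE[Y_U^d]^{1/d}\le s^{1/d}\beta/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Let $\pE$ have level $r+d$. By Lemma~\ref{lem:basic}, condition \eqref{eq:hyp}
holds with $\gamma=1$ and $Q=\Las^r(P)$. Apply Lemma~\ref{lem:cover}.
\end{proof}

Since the left-hand side does not depend on the tree, we may intersect over all
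trees of a given size. This closure was considered in Section~5 of \cite{CD}.

\begin{cor}
Let $P$ be a packing polytope, let $s\ge2$, and let $\eps>0$. If
$d\ge\ln s/\ln(1+\eps)$, then
$$\Las^d(P)\subseteq(1+\eps)\bigcap_{\T}\T(P),$$
where $\T$ ranges over all BB trees with at most $s$ leaves.
\end{cor}

\section{Skewed Trees}\label{sec:skewed}

A skewed $k$-tree \cite{CD} branches on the variables in a fixed order and
stops when $k$ of them are fixed to $1$. It has $n^{O(k)}$ leaves, so
Theorem~\ref{thm:size} approximates it at level $O(\eps^{-1}k\log n)$. In this
section, we remove the factor $\log n$. The order of the variables may also
vary from one branch to another.

\begin{theorem}\label{thm:skewed}
Let $P$ be a packing polytope, and let $\T$ be a BB tree in which every leaf
fixes at most $k\ge1$ variables to $1$. For all $d\ge k$,
$$\Las^d(P)\subseteq\frac{d+1}{d+1-k}\,\T(P).$$
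\end{theorem}

The proof is a leave-one-out argument of the kind used in learning theory; see,
for example, \cite{HLW}.

\begin{proof}
Let $\pE$ have level $d$ and mean $\mu$, and let $cx\le\beta$ be valid for
$\T(P)$. As before, $\beta\ge0$. Let $U=\{i:c_i>0\}$ and $M_j=\pE[Y_U^{\,j}]$.
For $I\subseteq U$, let $F(I)$ be the face of the leaf reached by $\ones_I$.

Give each sequence $(i_0,\dots,i_d)\in U^{d+1}$ the weight
$\pE[\prod_t c_{i_t}x_{i_t}]$. The weights are nonnegative, invariant under
permuting the positions, and sum to $M_{d+1}$. Let $I$ be the set of entries of
the sequence, and let $I_t$ be the set of entries in positions other than $t$.
Call position $t$ \emph{critical} if $i_t\in J^0_{F(I_t)}$.

\begin{claim}\label{claim:critical}
Every sequence has at most $k$ critical positions.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:critical}]
Let $t$ be critical. Then $i_t\notin I_t$, so $i_t$ occurs only once in the
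sequence. The points $\ones_I$ and $\ones_{I_t}$ differ only in coordinate
$i_t$. They follow the same path until it branches on this variable, and the
path of $\ones_{I_t}$ does branch on it. Hence $i_t\in J^1_{F(I)}$. This set has
at most $k$ elements.
\end{proof}

By symmetry, the sequences in which position $0$ is not critical have total
weight at least $\big(1-\frac k{d+1}\big)M_{d+1}$. We now bound this weight from
above. Fix $(i_1,\dots,i_d)$, and with it $I_0$. If $\pE[x_{I_0}]=0$, every
choice of $i_0$ gives weight zero. Otherwise, let
$W=U\setminus J^0_{F(I_0)}$. The choices of $i_0$ for which position $0$ is not
critical have total weight
$$\pE\Big[\prod_{t=1}^d c_{i_t}x_{i_t}\Big]\cdot\sum_{i\in W}c_i\,\mu^{I_0}_i .$$
Since $J^1_{F(I_0)}\subseteq I_0\subseteq W$, the point $\mu^{I_0}|_W$ lies in
$P\cap F(I_0)$. So the last sum is at most $\beta$. Summing over
$(i_1,\dots,i_d)$ gives
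$$\Big(1-\frac k{d+1}\Big)M_{d+1}\le\beta M_d .$$
If $M_1=0$, then $c\mu\le0$. Otherwise Lemma~\ref{lem:norm} gives $M_d>0$ and
$M_{d+1}\ge M_1M_d$. Hence $c\mu\le M_1\le\frac{d+1}{d+1-k}\,\beta$.
\end{proof}

\begin{remark}
For fixed $k$ and $\eps$, Theorem~\ref{thm:skewed} gives a semidefinite program
of polynomial size that is within $1+\eps$ of the intersection of the
relaxations of all skewed $k$-trees. By Example~\ref{ex:multipartite}, no fixed
level of SA is within any constant factor of it, even for $k=1$.
\end{remark}

\section{Split Cuts with Bounded Rank}\label{sec:split}

In this section, we allow the relaxation at the leaves to be strengthened by
$k$ rounds of split cuts. By Remark~\ref{rem:local}, this includes cuts that
are only locally valid. For $0<\eps<1$, let $D(0,\eps):=0$ and
$$D(k,\eps):=2\left\lceil 16\,\eps^{-2}\,k\ln(4k)\right\rceil\qquad(k\ge1).$$

\begin{theorem}\label{thm:split}
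Let $P$ be a packing polytope, let $k,r\ge0$ and $0<\eps<1$, and write
$D=D(k,\eps)$. Then
$$(1-\eps)\Las^{r+D}(P)\subseteq S^k(\Las^r(P)).$$
Moreover, for every $d\ge1$ and every cover $\F$ of $P$ with at most $s$ faces,
$$(1-\eps)\Las^{r+D+d}(P)\subseteq s^{1/d}\,\F\big(S^k(\Las^r(P))\big).$$
\end{theorem}

For Chv\'atal-Gomory cuts there is a simple dichotomy \cite{BZ,Mastrolilli}.
Either the right-hand side is large and rounding changes little, or it is small
and the cut is implied by a low level of the hierarchy. A split cut can mix
coefficients of all sizes, and its large coefficients must be handled by
conditioning. Paying for this separately in each round leads to a level
quadratic in $k$. We avoid this by keeping one pseudo-expectation through all
the rounds and carrying a bound on a high moment through the induction.

\begin{lemma}\label{lem:rounds}
Let $k\ge1$, let $\pE$ have level at least $|J_0|+r+D(k,\eps)$, and suppose
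$\pE[x_{J_0}]>0$. Then
$$\ones_{J_0}+(1-\eps)\,\mu^{J_0}|_{\bar J_0}\in S^k(\Las^r(P)).$$
\end{lemma}

\begin{proof}
Let $Q_t=S^t(\Las^r(P))$. By Lemmas~\ref{lem:split} and~\ref{lem:basic}, each
$Q_t$ is a packing set that contains $P\cap\{0,1\}^n$. Set
$$\delta=\frac{\eps}{4k},\qquad\kappa=\frac{\eps\delta}4,\qquad
m=\left\lceil\frac{\ln(4k)}{\kappa}\right\rceil,$$
so that $D(k,\eps)=2m$ and $m\ge1/\kappa$. For $0\le t\le k$ and
$J\supseteq J_0$, let
$$\gamma_t(J)=1-\frac\eps2-2t\delta-\kappa\,|J\setminus J_0|.$$
Call $J$ \emph{$t$-admissible} if $\gamma_t(J)>0$ and $\pE[x_J]>0$. In that case
$|J\setminus J_0|<m$, so $\pE_J$ has level at least $r+m$, and we define
\begin{align*}
N_J(g)&=\pE_J\big[(g|_{\bar J}\,x)^m\big]^{1/m}\qquad\text{for }g\in\R^n_+,\\
K_J&=\{z\in\R^n_+:\ z|_J=0,\ \ gz\le N_J(g)\text{ for all }g\in\R^n_+\}.
\end{align*}
We will prove by induction on $t$ that
\begin{equation}\label{eq:ind}
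\ones_J+\gamma_t(J)\,K_J\subseteq Q_t\qquad\text{for every $t$-admissible }J.
\end{equation}
The lemma follows, because $\gamma_k(J_0)=1-\eps$ and, by the first part of
Lemma~\ref{lem:norm}, $\mu^{J_0}|_{\bar J_0}\in K_{J_0}$.

First let $t=0$, and let $gx\le b$ be valid for $Q_0$, with $g\ge0$. If
$I\subseteq\bar J$, $|I|<m$ and $\pE[x_{J\cup I}]>0$, then
$\mu^{J\cup I}\in Q_0$. Hence $\pE_{J\cup I}[g|_{\bar J}\,x]\le b-g(J)$.
Lemma~\ref{lem:power} gives $N_J(g)\le b-g(J)$. Since $\gamma_0(J)\le1$, this
proves \eqref{eq:ind}.

Now let $t\ge1$, let $J$ be $t$-admissible, and write $\gamma=\gamma_t(J)$. Let
$ax\le\beta$ be a split cut for $Q_{t-1}$ with $a\ge0$. By
Lemma~\ref{lem:split}, it suffices to show that $a(J)+\gamma N_J(a)\le\beta$.
Suppose not. Since $\ones_J\in P$, we have $a(J)\le\beta$, and so $N_J(a)>0$.
Scale the cut so that
$$N_J(a)=1\qquad\text{and}\qquad\beta-a(J)<\gamma .$$
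Split $\bar J$ into $H=\{i\in\bar J:a_i>\delta\}$ and $W=\bar J\setminus H$. From
here on, $Y$ and $\sigma$ refer to the weights $a$. Let $\mathcal I$ be the
family of sets $I\subseteq H$ with $|I|\le m$ and $\pE_J[x_I]>0$.

\begin{claim}\label{claim:heavy}
If $I\in\mathcal I$, then $J\cup I$ is $(t-1)$-admissible, and
$\nu_I:=N_{J\cup I}(a|_W)$ satisfies
$$a(I)+\nu_I\le1-\delta-\kappa|I|.$$
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:heavy}]
The point $\ones_{J\cup I}$ lies in $P$, so it satisfies the cut. Thus
$\delta|I|\le a(I)<\gamma$. Since $\kappa\le\delta$, the number
$$\gamma':=\gamma_{t-1}(J\cup I)=\gamma+2\delta-\kappa|I|$$
is positive, which proves admissibility. Note also that $\gamma'\le1-\eps/2$.

Apply the second part of Lemma~\ref{lem:norm} to $\pE_{J\cup I}$ and $a|_W$. We
obtain $z\in K_{J\cup I}$, supported on $W$, with $az=\nu_I$. By the induction
hypothesis, $p=\ones_{J\cup I}+\gamma'z$ lies in $Q_{t-1}$. Its fractional
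coordinates are in $W$, so \eqref{eq:round} gives $ap\le\beta+\delta$. Hence
$a(I)+\gamma'\nu_I\le\gamma+\delta$. Using
$(1-\gamma')\,a(I)\ge\frac\eps2\delta|I|=2\kappa|I|$, we get
$$\gamma'\big(a(I)+\nu_I\big)\le\gamma+\delta-2\kappa|I|
=\gamma'-\delta-\kappa|I|.$$
Dividing by $\gamma'\le1$ proves the claim.
\end{proof}

Expand $Y_{\bar J}^{\,m}$, group its monomials by their intersection $I$ with
$H$, and apply \eqref{eq:expand} to each group. The groups with
$I\notin\mathcal I$ contribute zero, by Lemma~\ref{lem:basic}. For
$I\in\mathcal I$ and $j\le m$, Lemma~\ref{lem:norm} gives
$\pE_{J\cup I}[Y_W^{\,j}]\le\nu_I^{\,j}$. Therefore
\begin{align*}
1=\pE_J\big[Y_{\bar J}^{\,m}\big]
&=\sum_{I\in\mathcal I}\pE_J[x_I]\sum_{j=0}^{m-|I|}\binom mj\sigma_{m-j}(I)\,
\pE_{J\cup I}\big[Y_W^{\,j}\big]\\
&\le\sum_{I\in\mathcal I}\pE_J[x_I]\,\big(a(I)+\nu_I\big)^m
\ \le\ e^{-\delta m}\sum_{I\in\mathcal I}\pE_J[x_I]\,e^{-\kappa m|I|},
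\end{align*}
where the last step uses Claim~\ref{claim:heavy}. For each $i\le m$, keeping
only the sequences of distinct elements of $H$ in $Y_{\bar J}^{\,i}$ gives
$$i!\,\delta^i\sum_{I\in\mathcal I,\ |I|=i}\pE_J[x_I]
\le\pE_J\big[Y_{\bar J}^{\,i}\big]\le N_J(a)^i=1 .$$
Combining the two estimates,
$$1\le\exp\big(-\delta m+e^{-\kappa m}/\delta\big).$$
However, $\delta m\ge\delta/\kappa=4/\eps$, while
$e^{-\kappa m}/\delta\le1/(4k\delta)=1/\eps$. This contradiction proves
\eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
For $k=0$, use Lemma~\ref{lem:basic} and Theorem~\ref{thm:size}. For $k\ge1$,
the first inclusion is Lemma~\ref{lem:rounds} with $J_0=\emptyset$. For the
second, let $\pE$ have level $r+D+d$. By Lemma~\ref{lem:rounds}, condition
\eqref{eq:hyp} holds with $\gamma=1-\eps$ and $Q=S^k(\Las^r(P))$. Apply
Lemma~\ref{lem:cover}.
\end{proof}

\begin{remark}
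The only property of the cuts that the induction uses is \eqref{eq:round}. So
each round may also include all \emph{knapsack cuts}, such as lifted cover
inequalities. These are the inequalities $ax\le\beta$, $a\ge0$, that are valid
for the 0/1 solutions of a single inequality $gx\le b$, $g\ge0$, valid for
$Q_{t-1}$. To check \eqref{eq:round}, fix the integral coordinates of $p$ and
maximize $ax$ over the cube subject to $gx\le b$. Some optimal solution has at
most one fractional coordinate, and we round it down.
\end{remark}

\section{Limits of Branch-and-Cut}\label{sec:lower}

In this section, we read Theorem~\ref{thm:split} as a lower bound on
branch-and-cut.

\begin{definition}
An \emph{$(s,k,r)$-certificate} of $cx\le\beta$ is a cover $\F$ of $P$ with at
most $s$ faces such that $cx\le\beta$ is valid for $\F(S^k(\Las^r(P)))$.
\end{definition}

An ordinary BB tree gives a certificate with $k=r=0$. By
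Remark~\ref{rem:local}, a tree with $s$ leaves that uses level $r$ of the
Lasserre hierarchy, followed by split cuts of rank at most $k$, gives an
$(s,k,r)$-certificate.

\begin{cor}\label{cor:transfer}
Let $P$ be a packing polytope, let $\ell\ge1$, and let
$V=\max\{cx:x\in\Las^\ell(P)\}$. If $\beta>0$ and $r+D(k,\eps)\le\ell/2$, then
every $(s,k,r)$-certificate of $cx\le\beta$ satisfies
$$s\ge\left(\frac{(1-\eps)V}{\beta}\right)^{\ell/2}.$$
\end{cor}

\begin{proof}
Theorem~\ref{thm:split} with $d=\lceil\ell/2\rceil$ gives
$(1-\eps)V\le s^{1/d}\beta\le s^{2/\ell}\beta$.
\end{proof}

For a graph $G$ on $n$ vertices, let
$P(G)=\{x\in[0,1]^n:x_u+x_v\le1\ \text{for all edges }uv\}$. Let $\sos_t(G)$ be
the maximum of $\sum_v\pE[x_v]$ over linear functionals such that $\pE[1]=1$,
$\pE[q^2]\ge0$ for $\deg q\le t$, and $\pE[x_I]=0$ for every non-stable set $I$
with $|I|\le2t$. Such a functional is a pseudo-expectation of level $t-1$ for
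$P(G)$. Indeed, $\pE[q^2g]=\pE[(qg)^2]$ for $\deg q\le t-1$ and each constraint
$g\in\{x_v,\,1-x_v,\,1-x_u-x_v\}$. We use two known results.
\begin{itemize}
\item Barak et al.\ \cite{BHKKMP}: there is a constant $C$ such that, for
$t=t(n)$, a random graph $G\sim G(n,1/2)$ satisfies
$\sos_t(G)\ge n^{1/2-C\sqrt{t/\log n}}$ with high probability.
\item Schoenebeck \cite{Schoenebeck}: for every $\eta'>0$ there are $\theta'>0$
and infinitely many graphs with $\alpha(G)\le(1/8+\eta')n$ and
$\sos_{\lfloor\theta'n\rfloor}(G)\ge n/4$. These are the graphs behind his
$7/6$ integrality gap for vertex cover.
\end{itemize}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1/2)$ there is $\theta>0$ such that the following hold for
certificates over $P(G)$.
\begin{enumerate}
\item With high probability over $G\sim G(n,1/2)$, every $(s,k,r)$-certificate
of $\sum_vx_v\le n^{1/2-\eta}$ with $r\le\theta\ln n$ and
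$k\le\theta\ln n/\ln\ln n$ has $s\ge n^{\theta\ln n}$.
\item There are infinitely many graphs $G$ for which every
$(s,k,r)$-certificate of $\sum_vx_v\le(2-\eta)\alpha(G)$ with $r\le\theta n$ and
$k\le\theta n/\ln n$ has $s\ge2^{\theta n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take $\ell=\lfloor\theta_1\ln n\rfloor$, with $\theta_1>0$
small enough that $V\ge n^{1/2-\eta/2}$ with high probability. Let $\eps=1/2$.
Then $r+D(k,\eps)=O(\theta\ln n)$, which is at most $\ell/2$ for small $\theta$.
Corollary~\ref{cor:transfer} gives $s\ge(n^{\eta/2}/2)^{\ell/2}$.

For the second part, take graphs with $V\ge(2-\eta/2)\alpha(G)$ at a level
$\ell=\Omega(n)$, and let $\eps=\eta/8$. Then
$r+D(k,\eps)=O(\eta^{-2}\theta n)$, which is at most $\ell/2$ for small
$\theta$. Corollary~\ref{cor:transfer} gives
$s\ge\big(\frac{2-3\eta/4}{2-\eta}\big)^{\ell/2}$. In both parts, we finish by
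decreasing $\theta$ if necessary.
\end{proof}

\begin{remark}
By taking complements, the first part also applies to maximum clique. With high
probability, the largest clique of $G(n,1/2)$ has at most $2\log_2n$ vertices.
The skewed trees of Section~3.2 of \cite{CD} then give the integer hull with
$n^{O(\log n)}$ leaves. So their size is optimal up to the constant in the
exponent, even among certificates that use much stronger relaxations and prove
a much weaker bound.
\end{remark}

\section{Limits of the Lasserre Hierarchy}\label{sec:sharp}

In this section, we show that Theorems~\ref{thm:size} and~\ref{thm:split}
cannot be improved by much.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item Let $1<\lambda'<\lambda$. For every sufficiently large $d$, there are a
packing polytope $P$ and a cover $\F$ with at most $\lambda^d$ faces such that
$\Las^d(P)\not\subseteq\lambda'\,\F(P)$.
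\item For every $d\ge1$ and infinitely many $s$, there are a packing polytope
$P$ and a BB tree $\T$ with $s$ nonempty leaves such that
$\Las^d(P)\not\subseteq\frac13s^{1/d}\,\T(P)$.
\item Let $d,k\ge1$. If $(1-\eps)\Las^d(P)\subseteq S^k(P)$ for all packing
polytopes $P$, then $d\ge(1-\eps)k/\eps$.
\end{enumerate}
\end{theorem}

All three parts use the same polytope. For $n>d$ and $0<\eta<1$, let
$$P_\eta=\{x\in[0,1]^n:\ x(U)\le d+1-\eta\ \text{ for all }U\subseteq[n]
\text{ with }|U|=d+1\}.$$
Its set $B$ of 0/1 points consists of the vectors with at most $d$ ones.
Constraints that cut off 0/1 points by a very small amount are a known source
of Lasserre lower bounds \cite{KLM,Mastrolilli}. The next lemma is a simple
instance of this.

\begin{lemma}\label{lem:hard}
For all $n>d\ge1$ and $0<\rho<1$, there is $\eta\in(0,1)$ such that
$\Las^d(P_\eta)$ contains a point $\mu$ with $\mu([n])\ge(1-\rho)n$.
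\end{lemma}

\begin{proof}
Let $\mathbb E_B$ be the average over $B$, and set
$\pE[f]=(1-\rho)f(\ones)+\rho\,\mathbb E_B[f]$. Its mean has the required value.
Since $\pE$ comes from a distribution on $\{0,1\}^n$, we only need to check the
constraints $g=d+1-\eta-x(U)$. A multilinear polynomial $q$ of degree at most
$d$ is determined by its values on $B$. So there is a constant $C=C(n,d)$ with
$q(\ones)^2\le C\,\mathbb E_B[q^2]$ for all such $q$. We have $g(\ones)=-\eta$,
and $g\ge1-\eta$ on $B$. Hence
$\pE[q^2g]\ge(\rho(1-\eta)-\eta C)\,\mathbb E_B[q^2]$, which is nonnegative for
small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We take $P=P_\eta$ from Lemma~\ref{lem:hard}, with $\rho$ small, and the
objective $x([n])$.

For the first part, fix $\lambda''\in(\lambda',\lambda)$, and let $M=d^2$ and
$n=\lceil\lambda''M\rceil$. A uniformly random $M$-subset of $[n]$ contains a
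given $d$-subset with probability at least $p=((M-d)/n)^d$. By the union bound,
some family of at most $s=\lceil p^{-1}d\ln n\rceil$ sets $C$ of size $M$ has a
member containing each $d$-subset. The faces $\{x\in[0,1]^n:x|_{\bar C}=0\}$
then form a cover $\F$, and $x([n])\le M$ on $\F(P)$. As $d\to\infty$, we have
$s^{1/d}\to\lambda''<\lambda$. On the other hand, $(1-\rho)n>\lambda'M$.

For the second part, let $\T$ be a skewed $(d+1)$-tree. The leaves that fix
$d+1$ variables to $1$ are empty, and the other leaves are the points of $B$.
Thus $x([n])\le d$ on $\T(P)$, and $s=|B|\le(en/d)^d$. For small $\rho$, we have
$(1-\rho)n>en/3\ge\frac13s^{1/d}d$.

For the third part, let $n=d+k$. We claim that $x(U)\le d$ is valid for
$S^j(P)$ whenever $|U|=d+j$. For $j=1$, round down the constraints of $P$. For
$j\ge2$, summing the claim over the subsets of $U$ of size $d+j-1$ shows that
$x(U)\le d+\frac d{d+j-1}<d+1$ on $S^{j-1}(P)$, and we round down again. So
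$x([n])\le d$ on $S^k(P)$. The assumed inclusion gives
$(1-\eps)(1-\rho)(d+k)\le d$, and we let $\rho\to0$.
\end{proof}

\begin{remark}
There is no analogue of Theorem~\ref{thm:size} for covering problems. Take
$n=d+1$ in Lemma~\ref{lem:hard} and substitute $y=\ones-x$. The problem becomes
$\min\{y([n]):y([n])\ge\eta,\ y\in\{0,1\}^n\}$. A tree with $n+1$ leaves proves
the bound $1$, while the bound at level $n-1$ tends to $0$ with $\eta$; compare
\cite{KLM}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:split} allows general disjunctions only as a source of cuts,
and it measures cuts by their rank. We leave open whether, on packing problems,
a level polylogarithmic in $n$ and $s$ is within $1+\eps$ of every tree with $s$
leaves that branches on general disjunctions, or of every sequence of $s$ split
cuts of unrestricted rank.
\end{remark}

\end{document}
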